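# ARBITRARILY SLOW LINEAR CONVERGENCE OF THE SYMMETRIC RANK-ONE TRUST REGION METHOD WITH SKIPPED UPDATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byrd, Khalfan, and Schnabel proved that a trust region method with the symmetric rank-one (SR1) update converges $(n+1)$-step q-superlinearly. They assumed that the matrices are bounded and that the usual denominator test, with tolerance $r$, never causes an update to be skipped. This paper studies the method without the second assumption, with exact Euclidean trust region steps. For any parameters of the method, any $\delta\in(0,1/4)$ and $\theta\in(0,1)$, and any $n\ge C\log(1/(r\delta))$, we construct a smooth function whose Hessian is everywhere within $\delta$ of the identity. From a suitable distant point, with the exact Hessian as initial matrix, the method eventually skips every update and converges linearly with factor at least $\theta$. This behavior persists under small perturbations of the function and the initial data. The constant $C$ depends only on the radius factors, and $n=3$ suffices if no updates are made at rejected steps. The mechanism operates once the matrix has norm of order $r^{-2}$, and this order is sharp. If the matrices converge, and both their limit and the Hessian $H$ at the solution have norm at most $\lambda_{\min}(H)/(100r^2)$, then the method that updates at all steps is q-superlinear unless the limit lies in an explicit algebraic hypersurface.

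**Key words.** quasi-Newton method, symmetric rank-one update, trust region method, skipping rule, lower bound

**AMS subject classifications.** 65K05, 90C53

## 1. Introduction.

Implementations of the symmetric rank-one (SR1) update skip it when its denominator is small. Skipping is generally regarded as rare and harmless. This paper shows that the trust region mechanism can make skipping permanent, in a way that is stable under perturbation, and that the resulting convergence can be arbitrarily slow on problems that are almost perfectly conditioned.

Consider the problem

$$\text{minimize } f(x),\quad x\in R^n. \tag{1.1}$$

Given a symmetric matrix $B_k$ and a step $s_k$ from $x_k$, let $y_k=\nabla f(x_k+s_k)-\nabla f(x_k)$ and $v_k=y_k-B_ks_k$. The SR1 update is

$$B_{k+1}=B_k+\frac{v_kv_k^T}{v_k^Ts_k}. \tag{1.2}$$

It is applied when $v_k\neq0$ and

$$|v_k^Ts_k|\ge r\|s_k\|\|v_k\|, \tag{1.3}$$

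where $r\in(0,1)$ is fixed. Nocedal and Wright [2006, §6.2] suggest $r=10^{-8}$.

Conn, Gould, and Toint [1991] proved convergence of the matrices to the Hessian when the iterates converge, (1.3) always holds, and the steps are uniformly linearly independent. Khalfan, Byrd, and Schnabel [1993] removed the independence assumption for a line search method with bounded, positive definite matrices. They also gave a linearly convergent line search example with indefinite matrices. The closest work to ours is that of Byrd, Khalfan, and Schnabel [1996], which we call BKS. For a trust region method converging to a strong minimizer, with bounded matrices and with (1.3) always satisfied, they proved three things:

- The error becomes negligible relative to the radius (their Lemma 2.6).
- The convergence is $(n+1)$-step q-superlinear (their Theorem 2.7).
- With exact steps, the fraction of positive semidefinite matrices tends to one (their Theorem 2.8).

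Later work includes local convergence conditions by Kelley and Sachs [1998], a Riemannian version of the BKS analysis by Huang, Absil, and Gallivan [2015], and explicit rates for a modified SR1 method by Ye, Lin, Zhang, and Chang [2021].

The assumption that (1.3) always holds cannot simply be deleted. Take a quadratic with Hessian $\mathrm{diag}(1-\rho,1+\rho)$, where $0<\rho<1$, and let $B_0=I$, $\nabla f(x_0)=(1,1)^T$, and the initial radius be at least 2. Every denominator vanishes, and the iterates follow the classical zigzag of steepest descent with factor $\rho$. This example depends on a coincidence between two eigenvalues, and it converges quickly when the problem is well conditioned. Two natural extensions of the BKS theorem therefore remain conceivable. The method with skipping might be superlinear for almost all data, and it might always converge at a rate controlled by the condition number.

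We show that both are false for every $r$. In §2 we exhibit an open set of states from which the method never updates again. In §3 we show that the method can enter this set from the exact Hessian, and can generate an arbitrarily large matrix on the way. All three BKS conclusions then fail. In §4 we show that the matrix norm required in §2 has the smallest possible order in $r$.

Slow examples in which the matrices are prescribed, rather than generated by an update, are given by Leconte and Orban [2024] and by Rahbarnia, Monnet, and Orban [2026]. Li, Jiang, and Hong [2026] show that the Barzilai–Borwein method fails to be superlinear on an open set of problems. Prescribing gradients by compactly supported perturbations, as we do in §3, is a familiar device; Liu, Li, and Wen [2026] use it for the BFGS method.

Throughout, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, and arithmetic is exact.

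## 2. Linear convergence results.

We study Algorithm 2.1 of BKS with their skipping rule and with exact steps, as in their experiments. Write $g_k=\nabla f(x_k)$.

ALGORITHM 2.1. The parameters are $r\in(0,1)$, $\eta\in(0,0.1)$, $\tau_1\in(0,1)$, and $\tau_2>1$. Starting from a *state* $(x_0,B_0,\Delta_0)$, repeat the following while $g_k\ne0$.

1. Let $s_k$ be a global minimizer of $g_k^Ts+\frac12s^TB_ks$ over $\|s\|\le\Delta_k$. Let $-\mathrm{pred}_k$ be the minimum value, $\mathrm{ared}_k=f(x_k)-f(x_k+s_k)$, and $R_k=\mathrm{ared}_k/\mathrm{pred}_k$.
2. If $R_k>\eta$, accept the step: $x_{k+1}=x_k+s_k$. Otherwise reject it: $x_{k+1}=x_k$.
3. Multiply the radius by $\tau_1$ if $R_k<0.1$, and by $\tau_2$ if $R_k>0.75$ and $\|s_k\|\ge0.8\Delta_k$. In all other cases keep it.
4. If $v_k\ne0$ and (1.3) holds, apply (1.2). Otherwise let $B_{k+1}=B_k$.

In §§2 and 3 a *run* is allowed two further freedoms. First, when equality holds in (1.3), or in a comparison in Step 2 or 3, either outcome may be chosen. Second, the update may be omitted at any rejected step. A statement about every run thus covers Algorithm 2.1 and both variants tested by BKS. Following them, we speak of *limited updating* if the update is omitted at every rejected step.

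We use the standard characterization of exact steps (Moré and Sorensen [1983]). A feasible $s$ is a global minimizer in Step 1 if and only if, for some $\lambda\ge0$,

$$(B+\lambda I)s=-g,\qquad B+\lambda I\succeq0,\qquad \lambda(\Delta-\|s\|)=0. \tag{2.1}$$

It is the only minimizer if $B+\lambda I\succ0$.

Let $\mathcal F$ be the class of $C^2$ functions on $R^n$ with $\frac12I\preceq\nabla^2f(x)\preceq2I$ for all $x$. We write $x_*$ for the minimizer and $e_k=\|x_k-x_*\|$. Define

$$\epsilon=\frac{r}{700\tau_2},\qquad M_*=\left(\frac{200}{\eta\tau_1\epsilon}\right)^2. \tag{2.2}$$

DEFINITION. A state $(x,B,\Delta)$, with $g=\nabla f(x)$, is *trapping* if the following hold.

(T1) The largest eigenvalue $M$ of $B$ exceeds $M_*$. The other $n-1$ eigenvalues lie in $(-2,2)$, and at least one of them is negative.

(T2) $\|g-(w^Tg)w\|<\epsilon\|g\|/3$, where $w$ is a unit eigenvector for $M$.

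(T3) $\|g\|/\sqrt M<\Delta<\epsilon\|g\|$.

These are open conditions on $(g,B,\Delta)$. In such a state the step is almost orthogonal to $w$ while the residual $v$ is almost parallel to $w$, so (1.3) fails. We will see that the radius adjustment maintains this geometry forever.

Fix $f\in\mathcal F$ and a unit vector $w$, and define

$$t=w^T(x-x_*),\qquad F(t)=\min\{f(z):w^T(z-x_*)=t\},$$

$$\phi=f(x)-F(t),\qquad q=\|g-(w^Tg)w\|.$$

The point $\bar x$ attaining $F(t)$ satisfies $\nabla f(\bar x)=F'(t)w$. Differentiating gives $F''(t)=1/(w^T\nabla^2f(\bar x)^{-1}w)\in[\frac12,2]$, and $F'(0)=0$. The bounds on the Hessian, applied in the hyperplane containing $x$ and $\bar x$, give

$$\frac{q^2}{4}\le\phi\le q^2,\qquad \|g-F'(t)w\|\le2\|x-\bar x\|\le4\sqrt\phi. \tag{2.3}$$

LEMMA 2.1. *Let $f\in\mathcal F$, let $B$ satisfy* (T1)*, and let $w$ be a unit eigenvector for $M$. Suppose that*

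$$t>0,\qquad \phi\le\epsilon^2t^2,\qquad \frac{\tau_1t}{9\sqrt M}\le\Delta\le10\tau_2\epsilon t. \tag{2.4}$$

*Then $\|s\|=\Delta$, the update is skipped, and the next state satisfies* (2.4)*. Moreover, $\sigma=-w^Ts$ satisfies*

$$\frac{t}{8M}\le\sigma\le\frac{3t}{M}. \tag{2.5}$$

*Proof.* Let $\gamma=w^Tg$. Since $t/2\le F'(t)\le2t$, (2.3) and (2.4) give

$$t/4\le\gamma\le\|g\|\le3t,\qquad q\le2\epsilon t. \tag{2.6}$$

Because $B$ has a negative eigenvalue, (2.1) forces $\lambda>0$ and $\|s\|=\Delta$. From $\|g\|\ge(\lambda-2)\Delta$ we get $\lambda\le2+27\sqrt M/\tau_1\le M$. Since $\sigma=\gamma/(M+\lambda)$, this proves (2.5).

We next check that the update is skipped. Since $\|y\|\le2\Delta$ and $\Delta\le rt/70$,

$$\|v\|\ge w^Tv\ge M\sigma-2\Delta\ge\frac{t}{16},\qquad |v^Ts|\le4\Delta^2+M\sigma^2\le4\Delta^2+\frac{9t^2}{M}.$$

Therefore

$$\frac{|v^Ts|}{\|s\|\|v\|}\le16\left(40\tau_2\epsilon+\frac{81}{\tau_1\sqrt M}\right)\le656\tau_2\epsilon<r.$$

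It remains to verify (2.4) for the next state, whose quantities carry a subscript $+$. By (2.5), $(1-3/M)t\le t_+\le t$.

The vector $-(\gamma/M)w$ is feasible, since $3t/M\le\tau_1t/(9\sqrt M)$. Hence

$$\mathrm{pred}\ge\frac{\gamma^2}{2M}\ge\frac{t^2}{32M}.$$

Also $\mathrm{pred}-\mathrm{ared}\le2\Delta^2$, because $\nabla^2f\preceq2I$ and $B\succeq-2I$. If $\Delta\le t/(9\sqrt M)$, these bounds give $R\ge17/81$, and the radius is not decreased. Otherwise $\Delta_+\ge\tau_1\Delta>\tau_1t/(9\sqrt M)$. Thus the lower bound on the radius is preserved.

If the step is rejected, then $t$ and $\phi$ are unchanged and the radius decreases, so we are done. Suppose it is accepted. By strong convexity, (2.5), and (2.6),

$$0<\mathrm{ared}\le\gamma\sigma+q\Delta-\frac{\Delta^2}{4}\le\frac{9t^2}{M}+2\epsilon t\Delta-\frac{\Delta^2}{4}.$$

Since $36/M\le9\epsilon^2$, this implies $\Delta<9\epsilon t$. Hence $\Delta_+\le9\tau_2\epsilon t\le10\tau_2\epsilon t_+$.

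Finally,

$$\phi_+=\phi-\mathrm{ared}+F(t)-F(t_+)\le\phi-\eta\,\mathrm{pred}+\frac{6t^2}{M}. \tag{2.7}$$

It suffices to show that $\phi_+\le\epsilon^2t^2-t^2/M$, because the right side is at most $\epsilon^2t^2(1-6/M)\le\epsilon^2t_+^2$. If $\phi\le\epsilon^2t^2/2$, this follows from (2.7) and $7/M\le\epsilon^2/2$.

Otherwise $q\ge\sqrt\phi>2\epsilon t/3$. Consider the step of length $\ell=\tau_1t/(9\sqrt M)$ in the direction $-(g-\gamma w)$. It is feasible, it is orthogonal to $w$, and $\ell\le q/2$. Therefore

$$\eta\,\mathrm{pred}\ge\eta(q\ell-\ell^2)\ge\frac{\eta q\ell}{2}\ge\frac{\eta\tau_1\epsilon\,t^2}{27\sqrt M}\ge\frac{7t^2}{M},$$

and (2.7) again gives the required bound. □

THEOREM 2.2. *Let $f\in\mathcal F$, and consider any run from a trapping state with largest eigenvalue $M$. The run does not terminate, it skips every update, and $\|s_k\|=\Delta_k\le re_k/70$ for all $k$. Furthermore,*

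$$e_{k+j}\ge\frac16\left(1-\frac3M\right)^je_k\quad\text{for all }j,k\ge0, \tag{2.8}$$

*and*

$$\limsup_{k\to\infty}e_k^{1/k}\le1-\frac{\nu}{8M},\qquad\text{where }\ \nu=\frac{\log(1/\tau_1)}{\log(2\tau_2/\tau_1)}. \tag{2.9}$$

*Proof.* At the initial state, (T2) and (2.3) give $\|g-F'(t)w\|\le4q<\|g\|/100$. Choosing the sign of $w$ suitably, we obtain $\|g\|/3\le t\le3\|g\|$. Now (T2), (T3), and $\phi\le q^2$ imply (2.4).

By Lemma 2.1, (2.4) holds at all iterations and no update is made. By (2.6), $0<t_k\le e_k\le2\|g_k\|\le6t_k$. This gives the bound on $\Delta_k$ and, with (2.5), proves (2.8).

Suppose that $a_k$ of the first $k$ steps are accepted. Then $t_k\ge2^{-a_k}t_0$, so

$$\frac{\tau_12^{-a_k}t_0}{9\sqrt M}\le\Delta_k\le\tau_2^{a_k}\tau_1^{k-a_k}\Delta_0.$$

Hence $a_k\ge\nu k-O(1)$. Since $t_k\le(1-1/(8M))^{a_k}t_0$ by (2.5), and $0<\nu<1$, we obtain (2.9). □

*Example.* Let $f(x)=\frac12\|x\|^2$ on $R^2$, and take

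$$x_0=(1,0)^T,\qquad B_0=\mathrm{diag}(M,-1),\qquad\Delta_0=\epsilon/2,\qquad M>M_*.$$

This state is trapping, and so is every nearby state for every nearby quadratic. Thus the finite termination of the SR1 method is lost on an open set of well conditioned quadratic problems.

## 3. Starting from the exact Hessian.

The example above starts with a very poor matrix. In this section we show that the method can produce such a matrix by itself.

The construction has three phases. In the first, the radius is small and growing, and small variations of the Hessian accumulate in $B_k$ in directions orthogonal to the steps. In the second, the iterates approach the solution without exploring those directions. In the third, rejected steps reduce the radius until the state is trapping. We begin with a continuity lemma and the third phase, which determines what the first two must achieve.

Fix $\delta\in(0,\frac14)$ and $\theta\in(0,1)$. Call a state *slow* if it is trapping and its largest eigenvalue exceeds $3/(1-\theta)$. Convergence of functions will mean uniform convergence of values and gradients on bounded sets, and neighborhoods refer to this metrizable topology.

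LEMMA 3.1. *Suppose that every run for $f$ from a state $z$ is in a slow state after exactly $K$ iterations. Then the same is true for all pairs in a neighborhood of $(f,z)$. This also holds if only runs with limited updating are considered.*

*Proof.* If not, there are pairs $(f_l,z_l)\to(f,z)$, each with a run that violates the conclusion. We show by induction on $k\le K$ that, along a subsequence, their $k$th states converge to the $k$th state of a run for $f$ from $z$.

Assume this for some $k<K$. The limiting gradient is nonzero, since no run for $f$ stops this early. Pass to a subsequence along which the steps converge and all decisions in Steps 2–4 are the same. The limit $s$ solves the limiting subproblem, so $s\ne0$ and $\mathrm{pred}>0$. The ratios therefore converge. Since ties may be broken either way, the common decisions are allowed in the limit.

If the updates are made and the limiting residual $v$ is nonzero, then (1.3) keeps the denominators away from zero, and the corrections converge. If $v=0$, they tend to zero, because (1.3) implies

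$$\|B_{k+1}-B_k\|\le\frac{\|v_k\|}{r\|s_k\|}. \tag{3.1}$$

This completes the induction. Being slow is an open condition, so we have a contradiction. □

We will also use the classical rank reduction property of SR1. If $y=s$ and $E=B-I$, then (1.2) becomes

$$E_+=E-\frac{Ess^TE}{s^TEs}. \tag{3.2}$$

The kernel of $E_+$ contains both $s$ and the kernel of $E$. Since $Es=-v\ne0$, the rank decreases.

Write $\tau=\tau_2$. Let $u_1,\dots,u_n$ be the coordinate vectors and $x_{(j)}=u_j^Tx$. Fix a smooth function $\omega$ that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$. Define

$$\hat f(x)=\frac12\|x\|^2+(cx_{(2)}-2bx_{(1)})\,\omega(4x_{(1)})\,\omega\!\left(\frac{\|x\|}{2\tau}\right),\qquad c=\frac{\delta}{C_0},\quad b=\frac{rc}{4}.$$

Here $C_0\ge1$ is chosen, depending only on $\tau$, so that $\|\nabla^2\hat f-I\|\le\delta$ everywhere. We have $\hat f=\frac12\|x\|^2$ where $x_{(1)}\ge\frac12$. On the set

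$$Q=\{x:|x_{(1)}|\le\tfrac14,\ \|x\|\le2\tau\},$$

$\hat f$ is a quadratic with Hessian $I$, and its minimizer $2bu_1-cu_2$ lies in the interior of $Q$.

Let $J$ be the least integer with $\tau\tau_1^J<\epsilon c$. Then

$$J+3\le C\log\frac{1}{r\delta}, \tag{3.3}$$

where $C$ depends only on $\tau_1$ and $\tau_2$. Finally, put

$$\hat B=\mathrm{diag}(1,M,-b,\dots,-b),\qquad \xi_i=2b+\sum_{j=0}^i\tau^{-j}\quad(0\le i\le\infty).$$

LEMMA 3.2. *Let $n\ge J+3$, or let $n\ge3$ and consider only limited updating. If $M$ is sufficiently large, every run for $\hat f$ from $(\xi_0u_1,\hat B,1)$ is in a slow state after $J+1$ iterations.*

*Proof.* By (2.1) with $\lambda=2b$, the first step is $-u_1$. It leads to $\hat x=2bu_1$, where the gradient is $g=cu_2$. We have $\mathrm{ared}=\mathrm{pred}+4b^2$, so the step is accepted and the radius becomes $\tau$. The residual is $cu_2-2bu_1$. Since $2b/c<r$, the update is skipped.

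We claim that after $j$ further iterations, $0\le j\le J$, the iterate is $\hat x$, the radius is $\tau\tau_1^j$, and there is a subspace $N\subset\mathrm{span}\{u_3,\dots,u_n\}$ such that:

(a) $B=-bI$ on $N$, and $\dim N$ is $n-2$ minus the number of updates made;

(b) $B-I$ is positive semidefinite of rank one on $V=N^\perp$;

(c) $B=Mu_2u_2^T+O(1)$ as $M\to\infty$, uniformly over runs.

This is clear for $j=0$. Assume it for some $j<J$, and note that $N\ne\{0\}$. Let $p\in V$ solve $(B+bI)p=-g$. By (c), $(B+bI)u_2/M=u_2+O(1/M)$. Since $B+bI\succeq I$ on $V$, it follows that $p=O(1/M)$.

A multiplier $\lambda>b$ in (2.1) would give $\|s\|\le\|p\|<\Delta$, which is impossible. Thus $\lambda=b$, and $s=p+d$ with $0\ne d\in N$ and $\|s\|=\Delta$. The trial point lies in $Q$, so $y=s$ and

$$\mathrm{ared}=-\tfrac12\Delta^2+O(1/M)<0.$$

The step is rejected and the radius is multiplied by $\tau_1$. If no update is made, the claim for $j+1$ follows.

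Suppose that the update is made. We have $v=(1+b)s+g$ and $v^Ts=(1+b)\Delta^2+O(1/M)$. The correction is therefore positive semidefinite and $O(1)$, and its range lies in $V'=V\oplus\mathrm{span}\{d\}$. Before the update, $B-I$ has rank two on $V'$ and has a positive eigenvalue there. Afterward it still has a positive eigenvalue, and by (3.2) its rank on $V'$ is one. Hence (a)–(c) hold with $N\cap d^\perp$ in place of $N$.

For $j=J$ we still have $N\ne\{0\}$. The matrix has one eigenvalue $M+O(1)$, with eigenvector $u_2+O(1/M)$, and its other eigenvalues are $1$ and $-b$. The gradient is $cu_2$, and the radius $\tau\tau_1^J<\epsilon c$ does not depend on $M$. The state is therefore slow when $M$ is large. □

Fix such an $M$. The next lemma describes the first phase.

LEMMA 3.3. *There are an integer $K$ and smooth functions $f_i\to\hat f$ with the following properties for large $i$, where $\alpha=\tau^{-(i+K)}$ and $x_0=\xi_{i+K}u_1$.*

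(a) *$\|\nabla^2f_i-I\|\le\delta$, and $\nabla^2f_i$ is Lipschitz continuous with constant $\delta/\alpha$.*

(b) *$f_i=\hat f$ near $x_0$ and on the half-space $x_{(1)}\le\xi_{i+1}$.*

(c) *Every run for $f_i$ from $(x_0,I,\alpha)$ satisfies, as $i\to\infty$,*

$$\Delta_K=\tau^{-i},\qquad x_K=\xi_iu_1+o(\tau^{-i}),\qquad B_K=\hat B+o(1).$$

*Proof.* Choose $\zeta\in(0,1)$ with $(1+(1+\tau)^2\zeta^2)^{-1/2}>r$. For any $\bar\rho>0$ we can write

$$\hat B-I=\sum_{m=0}^{L-1}\rho_m\zeta^2(1+1/\tau)^2u_{j_m}u_{j_m}^T,\qquad 0<|\rho_m|\le\bar\rho,\quad j_m\ge2. \tag{3.4}$$

Four iterations will produce each term of this sum. Let $K=4L$. For $0\le k\le K$ define $z_k=-(\sum_{j=0}^{k-1}\tau^j)u_1$, and set

$$\pi_{4m+1}=\rho_m\tau^{4m}u_1,\qquad\pi_{4m+2}=\rho_m\tau^{4m}(u_1+\zeta u_{j_m}),$$

with all other $\pi_k$ equal to zero. Let

$$\psi(z)=\sum_{k=1}^{K-2}\pi_k^T(z-z_k)\,\omega\!\left(\frac{5\|z-z_k\|}{\tau^{k-1}}\right),\qquad f_i(x)=\hat f(x)+\alpha^2\psi\!\left(\frac{x-x_0}{\alpha}\right).$$

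The terms of $\psi$ have disjoint supports, and $\nabla\psi(z_k)=\pi_k$ for $0\le k\le K$. Since $\|\pi_k\|\le2\bar\rho\tau^{k-1}$, the second and third derivatives of $\psi$ are bounded by an absolute constant times $\bar\rho$. Choose $\bar\rho$ so that both bounds are at most $\delta$. The term added to $\hat f$ vanishes near $x_0$ and is supported where $x_{(1)}>\xi_{i+1}>1$. This proves (a) and (b), and clearly $f_i\to\hat f$.

Put $a_k=(\pi_{k+1}-\pi_k)/\tau^k$ and $a_{-1}=0$. We show by induction on $k\le K$ that $\Delta_k=\alpha\tau^k$ for large $i$ and that, as $i\to\infty$,

$$(x_k-x_0)/\alpha\to z_k,\qquad B_k\ \text{converges},\qquad(B_k-I)u_1\to-a_{k-1}.$$

This holds for $k=0$. Assume it for some $k<K$. Then $g_k\to\xi_\infty u_1$, $\Delta_k\to0$, and $B_k$ is bounded. Hence $\|s_k\|=\Delta_k$ for large $i$, $s_k/\Delta_k\to-u_1$, and $R_k\to1$. The step is accepted and the radius is multiplied by $\tau$. Also $y_k=s_k+\Delta_k(a_k+o(1))$, so

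$$v_k/\Delta_k\to\bar v_k:=a_k-a_{k-1}.$$

For $k=4m,\dots,4m+3$ and $j=j_m$, the vectors $\bar v_k/\rho_m$ are

$$u_1,\qquad-u_1+\frac\zeta\tau u_j,\qquad-\frac{u_1+(1+\tau)\zeta u_j}{\tau^2},\qquad\frac{u_1+\zeta u_j}{\tau^2}.$$

By the choice of $\zeta$, (1.3) holds strictly for large $i$. The update is made, and the correction tends to $-\bar v_k\bar v_k^T/(\bar v_k^Tu_1)$. The secant equation $B_{k+1}s_k=y_k$ gives $(B_{k+1}-I)u_1\to-a_k$, which completes the induction.

Now add the four limiting corrections of one block and divide by $\rho_m$. The $(1,1)$ and $(1,j)$ entries are

$$-1+1+\frac1{\tau^2}-\frac1{\tau^2}=0,\qquad \zeta\left(-\frac1\tau+\frac{1+\tau}{\tau^2}-\frac1{\tau^2}\right)=0,$$

and the $(j,j)$ entry is

$$\zeta^2\,\frac{1+(1+\tau)^2-1}{\tau^2}=\zeta^2(1+1/\tau)^2.$$

By (3.4), $B_K\to\hat B$. Since $x_0+\alpha z_K=\xi_iu_1$, (c) follows. □

The second phase takes $i$ iterations, so we need an estimate that is uniform in $i$.

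LEMMA 3.4. *For large $i$, the runs in Lemma* 3.3 *satisfy $\Delta_{K+i}=1$, and $(x_{K+i},B_{K+i})\to(\xi_0u_1,\hat B)$ as $i\to\infty$.*

*Proof.* With $d=s/\Delta$ and $\lambda'=\lambda\Delta$, the equations for a boundary step are

$$(\Delta B+\lambda'I)d=-g,\qquad\|d\|=1.$$

They make sense at $\Delta=0$. Consider the compact set of data $(g,B,\Delta)=(\xi_ju_1,\hat B,\tau^{-j})$, $1\le j\le\infty$. At each of its points, $d=-u_1$ and $\lambda'=\xi_j-\tau^{-j}>1$ solve the equations, with $\Delta B+\lambda'I\succ0$. By the implicit function theorem, compactness, and (2.1), there are constants $\beta_0>0$ and $C_1$, independent of $j$, with the following property. If $g=x$, $\Delta=\tau^{-j}$ with $1\le j<\infty$, and

$$\beta:=\|x-\xi_ju_1\|+\|B-\hat B\|\le\beta_0,$$

then the step is unique, $\|s\|=\Delta$, and $\|s/\Delta+u_1\|\le C_1\beta$.

We apply this for $j=i,i-1,\dots,1$, taking $\beta_0$ small. By Lemma 3.3, the first coordinate of $x_K$ is less than $\xi_{i+1}$. While $\beta\le\beta_0$, each step decreases the first coordinate and leaves it above $\frac12$. So all points involved lie in the region where $f_i=\frac12\|x\|^2$.

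In this region $y=s$. Since $(\hat B-I)u_1=0$, we have $\|v\|\le C_2\beta\Delta$ for a constant $C_2$. Also $\mathrm{ared}\ge\Delta/4$ and $|\mathrm{ared}-\mathrm{pred}|\le C_2\beta\Delta^2/2$. The step is therefore accepted and the radius is multiplied by $\tau$.

On passing from $j$ to $j-1$, the quantity $\beta$ grows by a factor of at most $1+C_1\tau^{-j}$ if no update is made. By (3.1), an update costs a further factor of at most $1+C_2/r$. By (3.2), there are at most $n$ updates. The total growth is thus at most

$$(1+C_2/r)^n\prod_{j\ge1}(1+C_1\tau^{-j}),$$

which is finite and independent of $i$. The initial value of $\beta$ tends to zero by Lemma 3.3. Hence for large $i$ we have $\beta\le\beta_0$ throughout, and the final value tends to zero. □

We can now prove the main result.

THEOREM 3.5. *Fix any parameters of Algorithm* 2.1*, any $\delta\in(0,\frac14)$, and any $\theta\in(0,1)$. Let $n\ge C\log(1/(r\delta))$, with $C=C(\tau_1,\tau_2)$ as in* (3.3)*. Then there are $f\in C^\infty(R^n)$, a point $x_0$, and an integer $k_0$ such that the following hold.*

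(a) *$\|\nabla^2f(x)-I\|\le\delta$ for all $x$, the Hessian is Lipschitz continuous with constant $\delta$, and $\nabla^2f(x_0)=\nabla^2f(x_*)=I$.*

(b) *Every run from $x_0$ with $B_0=I$ and $\Delta_0=1$ converges to $x_*$ without terminating. For all $k\ge k_0$, the matrix $B_k=B_{k_0}$ is indefinite, $\|s_k\|=\Delta_k\le re_k/70$, and*

$$e_{k+j}\ge\tfrac16\,\theta^je_k\quad\text{for all }j\ge0. \tag{3.5}$$

(c) *The conclusions of* (b) *hold for every function in $\mathcal F$ and every initial state in some neighborhood of $f$ and $(x_0,I,1)$.*

*For runs with limited updating, the same is true for every $n\ge3$.*

*Proof.* We have $f_i\to\hat f$, and by Lemma 3.4 the state after $K+i$ iterations tends to $(\xi_0u_1,\hat B,1)$. By Lemmas 3.1 and 3.2, we can fix a large $i$ such that every run for $f_i$ from $(\xi_{i+K}u_1,I,\alpha)$ is in a slow state after $k_0=K+i+J+1$ iterations.

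Let $f(x)=\alpha^{-2}f_i(\alpha x)$ and $x_0=\alpha^{-1}\xi_{i+K}u_1$. This scaling divides points, gradients, and radii by $\alpha$. It leaves the matrices, the tests in the algorithm, and conditions (T1)–(T3) unchanged. Part (a) follows from Lemma 3.3 and the properties of $\hat f$. Part (b) follows from Theorem 2.2, and part (c) from Lemma 3.1 and Theorem 2.2. □

The example satisfies Assumptions (A1) and (A3) of BKS and all their conditions on the steps. Only their assumption (A2), that (1.3) always holds, is violated. By (3.5), the convergence is not $p$-step q-superlinear for any $p$, and it is not r-superlinear. Since $n$ does not depend on $\theta$, no bound below one on the convergence factor can be expressed in terms of the dimension, the parameters of the method, the condition number, and the Lipschitz constant of the Hessian.

On these problems it would be much better never to update. If $B_k=I$ for all $k$, then $|\mathrm{ared}_k-\mathrm{pred}_k|\le\delta\,\mathrm{pred}_k$. The radius never decreases, the steps are eventually $-g_k$, and then $e_{k+1}\le\delta e_k$.

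## 4. Sharpness of the threshold.

Theorem 2.2 requires $\|B\|>M_*$, and $M_*$ is a constant multiple of $r^{-2}$. We now show that below a smaller multiple of $r^{-2}$, the only obstruction to superlinear convergence is the eigenvalue coincidence seen in §1.

In this section Algorithm 2.1 is taken exactly as stated, with Step 4 also performed at rejected steps. We assume that the matrices converge. This is true in all the examples above. It is also automatic for quadratic functions, where rank reduction allows at most $n$ updates.

THEOREM 4.1. *Let $f$ be $C^2$, and suppose that Algorithm* 2.1 *does not terminate. Suppose that $x_k\to x_*$, where $\nabla f(x_*)=0$ and $H=\nabla^2f(x_*)\succ0$, and that $B_k\to B$, where*

$$\max\{\|B\|,\|H\|\}\le\Lambda:=\frac{\lambda_{\min}(H)}{100r^2}.$$

*Then for all large $k$ the step is accepted, $B_k\succeq0$, and $B_ks_k=-g_k$. Moreover, $e_{k+1}/e_k\to0$ unless $H^{-1}B$ has two distinct positive eigenvalues $\beta$ and $\beta'$ with*

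$$\frac1\beta+\frac1{\beta'}=2. \tag{4.1}$$

*Proof.* Lemma 2.2 of BKS, which uses only the acceptance and radius rules, states that convergence of the iterates implies $s_k\to0$. With $E=B-H$ we therefore have $v_k=-Es_k+o(\|s_k\|)$. When the update is made, $v_k=(B_{k+1}-B_k)s_k=o(\|s_k\|)$. Otherwise $|v_k^Ts_k|\le r\|s_k\|\|v_k\|$. So every limit point $d$ of $s_k/\|s_k\|$ satisfies

$$|d^TEd|\le r\|Ed\|. \tag{4.2}$$

Fix such a $d$, and let

$$h=d^THd,\qquad\pi=d^TBd+2\max\{0,-\lambda_{\min}(B)\}.$$

By (2.1), $2\,\mathrm{pred}_k=s_k^TB_ks_k+2\lambda_k\|s_k\|^2$. Along a subsequence defining $d$, therefore,

$$\liminf\frac{2\,\mathrm{pred}_k}{\|s_k\|^2}\ge\pi,\qquad\frac{2(\mathrm{ared}_k-\mathrm{pred}_k)}{\|s_k\|^2}\to d^TEd. \tag{4.3}$$

Diagonalizing $B$ and $H$ separately gives $\|Bd\|^2\le\Lambda\pi$ and $\|Hd\|^2\le\Lambda h$. Since $r\sqrt\Lambda\le\sqrt h/10$, (4.2) yields

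$$h-\pi\le|d^TEd|\le\frac{\sqrt h\,(\sqrt\pi+\sqrt h)}{10}.$$

Dividing by $\sqrt\pi+\sqrt h$ shows that $\sqrt h\le\frac{10}{9}\sqrt\pi$. Hence $\pi>0$ and $|d^TEd|\le\frac{19}{81}\pi$. Since $d$ was arbitrary, (4.3) shows that $R_k>0.75$ for all large $k$.

The steps are thus eventually accepted and the radius does not decrease. Since $s_k\to0$, we eventually have $\lambda_k=0$. This proves the first assertion.

Because $f(x_k)$ is nonincreasing, $e_{k+1}=O(e_k)$, and so $\|s_k\|=O(e_k)$. Also $e_k=O(\|g_k\|)=O(\|s_k\|)$. Since $g_{k+1}=v_k$ for large $k$, it follows that

$$Bs_{k+1}=(B-H)s_k+o(\|s_k\|).$$

Use coordinates in an $H$-orthonormal eigenbasis of $H^{-1}B$, whose eigenvalues $\beta_i$ are nonnegative. If $\beta_i=0$, this equation says that the $i$th coordinate of $s_k$ is $o(\|s_k\|)$. Therefore

$$s_{k+1}=Ts_k+o(\|s_k\|), \tag{4.4}$$

where $T$ is diagonal, with $T_{ii}=1-1/\beta_i$ if $\beta_i>0$ and $T_{ii}=0$ otherwise.

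We apply the classical Poincaré–Perron argument to (4.4). Let $a<a'$ be consecutive distinct values of $|T_{ii}|$. Let $U_k$ and $W_k$ be the norms of the parts of $s_k$ on which $|T_{ii}|\ge a'$ and $|T_{ii}|\le a$, respectively. Then

$$U_{k+1}\ge a'U_k-o(U_k+W_k),\qquad W_{k+1}\le aW_k+o(U_k+W_k).$$

If $W_k\le AU_k$ for some $A>0$ and infinitely many $k$, these inequalities show that the bound persists from some point on, and then that $W_k/U_k\to0$. Otherwise $U_k/W_k\to0$. Applying this to every consecutive pair, we find a single value $\rho$ such that the part of $s_k$ on which $|T_{ii}|\ne\rho$ is $o(\|s_k\|)$.

If $\rho=0$, then $s_{k+1}=o(\|s_k\|)$, and so $e_{k+1}/e_k\to0$. Suppose that $\rho>0$ and that only one of $\pm\rho$ occurs on the diagonal of $T$. Then any limit point $d$ satisfies $Bd=\beta Hd$ for some $\beta\ne1$. Now (4.2) gives $h\le r\|Hd\|\le h/10$, which is impossible. So both $\rho$ and $-\rho$ occur, and this is (4.1). □

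COROLLARY 4.2. *Let $n\ge2$, $r\le1/20$, and $f\in\mathcal F$. Let $\mathcal B$ be the set of matrices that occur as $\lim B_k$ when Algorithm* 2.1*, from some initial state, converges to $x_*$ neither finitely nor q-superlinearly. The part of $\mathcal B$ with $\|B\|\le1/(200r^2)$ has measure zero. The part with $\|B\|<2M_*$ has nonempty interior.*

*Proof.* Theorem 4.1 applies to the first part. It shows that this part lies in the zero set of $\prod_{i<j}(\beta_i+\beta_j-2\beta_i\beta_j)$. This product is symmetric in the eigenvalues of $H^{-1}B$, so it is a polynomial in $B$, and it is nonzero at $B=2H$.

For the second part, take any $B$ satisfying (T1) with $M<2M_*$. Such matrices form a nonempty open set. Since $\nabla f$ maps $R^n$ onto itself, there is a point $x$ with $\nabla f(x)=w$. The state $(x,B,\epsilon/2)$ is trapping, so $B\in\mathcal B$ by Theorem 2.2. □

These results limit what can be proved about the method, but they do not show that the failure is common in practice. For $r=10^{-8}$ the matrices involved have norm above $10^{16}$. In Theorem 3.5 the distance from $x_0$ to $x_*$ grows at least exponentially with $M$, and we have not estimated the size of the neighborhood. We leave open whether the dimension can be made independent of $r$ and $\delta$ when updates are made at all steps, and whether a trapping state can be reached from $B_0=I$ on a well conditioned quadratic.
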